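# PARTIALLY-GLOBAL FRÉCHET REGRESSION CAN BE AS HARD AS LOCAL FRÉCHET REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The partially-global Fréchet regression model of Tucker and Wu (2025) relates a random object to $p$ Euclidean predictors and one metric-space predictor $Z$. Its published convergence rate does not involve $p$, and involves the law of $Z$ only through the small ball probability at the target. We determine when such a rate is attainable. Let the response lie on a sphere of dimension greater than $p$, and let $Z$ have an arbitrary known law on a doubling metric space. Assume Hölder smoothness of order at most one, quadratic growth of the objectives, and density bounds for the Euclidean predictors. Then the pointwise minimax risk is, up to constants, the median of three rates: the published rate, a rate determined by the quantization error of $Z$, and the rate of local Fréchet regression on all predictors. Each case occurs. In the last, the curse of dimensionality in $p$ returns in full, although the model holds exactly. For responses in a bounded closed convex subset of a Hilbert space, the same assumptions give the published rate for every law of $Z$. We also construct one distribution in the spherical model for which the profile estimator, at its nominally optimal bandwidth, is inconsistent.

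*Key words and phrases:* Fréchet regression, minimax lower bound, non-Euclidean predictor, partially linear model, quantization, small ball probability.

## 1. Introduction

Semiparametric regression aims to retain flexibility in a few predictors without paying a nonparametric price for the rest. In the partially linear model, the slope can be estimated by profiling (Speckman, 1988; Severini and Wong, 1992), and the number of linear predictors does not affect the rate of prediction. It is natural to seek the same economy when the response is a direction, a distribution, or another random object.

Petersen and Müller (2019) introduced global and local Fréchet regression for such responses. Tucker and Wu (2025) combined the two in a partially-global model, with a global predictor $\mathbf X\in\mathbb R^p$ and a local predictor $Z$ in a metric space. Under $\alpha$-Hölder smoothness and quadratic growth, their Corollary 3 states that the profile estimator with bandwidth $h$ has error

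$$O(h^\alpha)+O_p[\{n\varphi(h)\}^{-1/2}] \tag{1.1}$$

at $(\mathbf x_0,z_0)$. Here $\varphi(h)$ is the probability that $Z$ lies within distance $h$ of $z_0$. This is the rate one would expect if $\mathbf X$ were absent.

The theory of purely local estimators has since advanced. Schötz (2026) obtained finite-sample bounds with metric predictors and no entropy condition, complementing the bounds in Schötz (2022). Im and Kurisu (2026) proved pointwise minimax optimality for a robust local estimator, using Gaussian regression on an embedded line for the lower bound. These works recover classical rates and do not give the minimax risk of the partially-global model. Hundrieser, Eltzner and Huckemann (2024) proved a lower bound for Fréchet means that is driven by near non-uniqueness. Our growth assumptions exclude that phenomenon.

In this paper, we find the minimax risk of the partially-global model on spheres of dimension greater than $p$, for every known law of $Z$ on a doubling space, under the assumptions of Section 2. The risk is not determined by $\varphi$. For some designs no estimator attains (1.1) uniformly, and for some none improves on the rate of local Fréchet regression in all the predictors. To our knowledge, such a limitation has not been shown before.

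The cause is the slope term in the partially-global objective, which averages conditional covariances over all values of $Z$. In a flat space, the model forces a common slope, so it can be learned near $z_0$. On a sphere, the model constrains only minimizers. Observations far from $z_0$ can then alter the objective near the target without altering their own conditional Fréchet means.

The averaged slope is an expected conditional covariance, and we borrow from the theory of that functional. Hiding a covariance behind random signs follows Robins and Ritov (1997) and Robins et al. (2009). Our slope estimator is a split-sample form of the second-order estimators of Robins et al. (2008). Kennedy et al. (2024) found a different interaction between functional and pointwise rates for heterogeneous treatment effects. The main new step here is to make the hidden covariance move the regression function only on a small set, while preserving the model exactly at every predictor value.

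Section 2 gives the set up, and Section 3 treats flat response spaces. Section 4 states the minimax theorem, and Section 5 concerns the profile estimator. Examples and concluding remarks follow in Sections 6 and 7. The proofs are in the Supplementary Material at the end of the paper.

## 2. Set Up

We observe $n$ independent copies of $(\mathbf X,Z,Y)\sim F$ on $\mathcal X\times\mathcal Z\times\mathcal Y$. Here $\mathcal X=[-1,1]^p$ with $p\ge1$, the metric spaces $(\mathcal Z,\delta)$ and $(\mathcal Y,d)$ are separable, and $\mathcal Y$ is bounded. Balls $B(\cdot,r)$ are closed. A metric space is *doubling* if every ball can be covered by a bounded number of balls of half its radius. Every subset of a Euclidean space is doubling.

Let $\nu$ be the law of $Z$. Fix $\mathbf x_0\in\mathcal X$, a point $z_0$ in the support of $\nu$, and $\alpha\in(0,1]$. Write

$$\varphi(h)=\nu\{B(z_0,h)\},\qquad \delta_\alpha=\min(\delta,1)^\alpha .$$

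Put $\mu(z)=E(\mathbf X\mid Z=z)$, $w_0(y;z)=E\{d^2(Y,y)\mid Z=z\}$, and

$$w_2=E[\{\mathbf X-\mu(Z)\}\mathbf X^T],\qquad w_3(y)=E[\{\mathbf X-\mu(Z)\}d^2(Y,y)].$$

The conditional Fréchet function and the partially-global objective are

$$M(y;\mathbf x,z)=E\{d^2(Y,y)\mid \mathbf X=\mathbf x,Z=z\},$$

$$S(y;\mathbf x,z)=w_0(y;z)+\{\mathbf x-\mu(z)\}^Tw_2^{-1}w_3(y). \tag{2.1}$$

The model of Tucker and Wu (2025, Definition 1) requires $M$ and $S$ to have the same minimizer $m_\oplus(\mathbf x,z)$ at every $(\mathbf x,z)$.

**Definition 1.** The class $\mathcal F(\nu,L)$ consists of the distributions with $Z\sim\nu$ whose conditional laws have versions satisfying the following assumptions.

**Assumption 1.** For every $z$, the law of $\mathbf X$ given $Z=z$ has a Lebesgue density between $1/L$ and $L$ on $\mathcal X$.

**Assumption 2.** For all $z,z'$,

$$|\mu(z)-\mu(z')|+\|F_{Y|Z=z}-F_{Y|Z=z'}\|_{TV}\le L\,\delta_\alpha(z,z').$$

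This implies the Hölder assumption of Tucker and Wu (2025, Assumption 4), with both exponents equal to $\alpha$.

**Assumption 3.** For every $(\mathbf x,z)$ there is a point $m=m_\oplus(\mathbf x,z)$ such that, for all $y$,

$$S(y;\mathbf x,z)-S(m;\mathbf x,z)\ge L^{-1}d^2(y,m),$$

$$L^{-1}d^2(y,m)\le M(y;\mathbf x,z)-M(m;\mathbf x,z)\le L\,d^2(y,m).$$

Thus the model holds, and both minimizers are uniformly well separated. We study

$$R_n=\inf_{\hat m}\ \sup_{F\in\mathcal F(\nu,L)}E_F\,d\{\hat m,m_\oplus(\mathbf x_0,z_0)\},$$

where the estimator may use $\nu$, $\alpha$ and $L$.

**Definition 2.** Let

$$\rho_n=\inf\{r>0:nr^2\varphi(r^{1/\alpha})\ge1\},\qquad \tau_n=\inf\{r>0:nr^{2+p}\varphi(r^{1/\alpha})\ge1\},$$

$$Q(K)=\inf_{z_1,\dots,z_K\in\mathcal Z}E\min_{j\le K}\delta_\alpha^2(Z,z_j),\qquad \epsilon_n=\inf_{K\ge1}\Big\{Q(K)+\frac{\sqrt K}{n}\Big\}.$$

The rate $\rho_n$ results from balancing the two terms in (1.1). The rate $\tau_n$ results from also localizing in the $p$ coordinates of $\mathbf X$. The quantization error $Q$, and hence $\epsilon_n$, depends on the whole of $\nu$ and not on $z_0$. All three rates tend to zero, and $n^{-1/2}\le\rho_n\le\tau_n<1$ for large $n$.

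## 3. Flat Response Spaces

We first record the benchmark.

**Proposition 1.** *If $\mathcal Y$ is a bounded closed convex subset of a separable Hilbert space, then $R_n=O(\rho_n)$ for every $\nu$.*

The proof shows that the model forces $m_\oplus$ to be partially linear almost surely. A linear fit using only the observations near $z_0$ then attains the rate. The proposition covers bounded closed convex sets of quantile functions or Cholesky factors, corresponding to the two response metrics used by Tucker and Wu (2025).

## 4. Minimax Rates for Partially-Global Fréchet Regression

Write $\operatorname{med}$ for the median of three numbers.

**Theorem 1.** *If $\mathcal Y$ is compact and doubling, then for every $\nu$,*

$$R_n=O\{\operatorname{med}(\rho_n,\epsilon_n,\tau_n)\}.$$

Two estimators give this bound. Local constant Fréchet regression on $(\mathbf X,Z)$ has risk $O(\tau_n)$. An estimator that smooths near $z_0$, but estimates the slope on a quantization of $\mathcal Z$, has risk $O(\rho_n+\epsilon_n)$. Our main result is that on spheres no procedure improves on the better of these two rates.

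**Theorem 2.** *Let $\mathcal Y$ be the unit sphere $\mathbb S^D$ with its geodesic distance, where $D>p$. There is $L_0=L_0(p,D,\mathbf x_0)$ with the following property. For every doubling space $\mathcal Z$, every law $\nu$ with $z_0$ in its support, and every $L\ge L_0$, there is $c>0$ such that, for all large $n$,*

$$\inf_{\hat m}\sup_{F\in\mathcal F(\nu,L)}P_F\big[d\{\hat m,m_\oplus(\mathbf x_0,z_0)\}\ge c\operatorname{med}(\rho_n,\epsilon_n,\tau_n)\big]\ge\frac14 .$$

**Corollary 1.** *Under the assumptions of Theorem 2,*

$$R_n\asymp\operatorname{med}(\rho_n,\epsilon_n,\tau_n).$$

*In particular, the rate $\rho_n$ is uniformly attainable if and only if $\min(\epsilon_n,\tau_n)=O(\rho_n)$.*

There is no logarithmic gap, and no regularity is required of $\nu$. It may have atoms, components of different dimensions, or unbounded support.

## 5. The Profile Estimator at a Fixed Distribution

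Theorem 2 concerns uniform risk, whereas (1.1) is stated for a fixed distribution. We next show that the fixed-distribution statement also needs a further condition.

Take the kernel $1_{[0,1]}$. For observations $V_1,\dots,V_n$, let $\bar V(z)$ be their average over $\{i:\delta(Z_i,z)\le h\}$, and let $\tilde V_i=V_i-\bar V(Z_i)$. With $V_i^y=d^2(Y_i,y)$, the profile estimator of Tucker and Wu (2025, (4.4) and (6.2)) minimizes

$$\bar V^y(z_0)+\{\mathbf x_0-\bar{\mathbf X}(z_0)\}^T\Big(\sum_i\tilde{\mathbf X}_i\tilde{\mathbf X}_i^T\Big)^{-1}\sum_i\tilde{\mathbf X}_i\tilde V_i^y. \tag{5.1}$$

**Theorem 3.** *Let $\mathcal Y=\mathbb S^D$ with $D>p$, let $\alpha=1$, and let $L\ge L_0$. Let $\mathcal Z\subset\mathbb R^4$ consist of a unit segment and a four-dimensional unit cube at distance at least one from it. Let $\nu$ be the equal mixture of their uniform laws, and let $z_0$ be the midpoint of the segment. There is $F\in\mathcal F(\nu,L)$ such that, whenever $nh^2\to\infty$ and $nh^4\to0$, the minimizer of (5.1) converges in probability to a point other than $m_\oplus(\mathbf x_0,z_0)$.*

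The bandwidth $h=n^{-1/3}$, which balances (1.1), lies in this range. For this design $\epsilon_n=O(n^{-1/2})$, so the estimator of Theorem 1 does attain $n^{-1/3}$.

The example satisfies Assumptions 1–5 of Tucker and Wu (2025). Their remaining assumptions appear in a supplement that we have not been able to consult, and they describe them as analogues of those of Petersen and Müller (2019). The corresponding entropy, uniqueness, separation and quadratic growth conditions hold here, as shown in Section S4. With the assumptions read in that way, Theorem 3 is a counterexample to their Theorem 6 and Corollary 3.

## 6. Examples

Throughout this section, the assumptions of Theorem 2 are in force.

**Example 1. Different local and global dimensions.** Let $Z\in\mathbb R^\ell$ be rotationally symmetric, with $P(|Z|\le h)=h^k$ for $h\le1$, where $0<k\le\ell$. Take $z_0=0$. For $k=0$, use an equal mixture of an atom at zero and the uniform law on the unit ball.

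Covering the ball gives $Q(K)=O(K^{-2\alpha/\ell})$. A volume bound on an annulus, where the density is bounded below, gives the reverse inequality. Hence $\epsilon_n\asymp n^{-4\alpha/(4\alpha+\ell)}$, the exponent familiar from Robins et al. (2009), and

$$R_n\asymp\begin{cases}n^{-\alpha/(2\alpha+k)}, & \ell\le4(\alpha+k),\\[2pt] n^{-4\alpha/(4\alpha+\ell)}, & 4(\alpha+k)\le\ell\le4(\alpha+k+\alpha p),\\[2pt] n^{-\alpha/(2\alpha+k+\alpha p)}, & \ell\ge4(\alpha+k+\alpha p).\end{cases}$$

For instance, take $\mathcal Y=\mathbb S^2$ and $p=k=\alpha=1$. Then $\varphi(h)=h$ on $[0,1]$ for every $\ell$. Nevertheless, the minimax rate is $n^{-1/3}$ for $\ell\le8$ and $n^{-1/4}$ for $\ell\ge12$.

**Example 2. A scalar predictor with heavy tails.** Let $Z$ have Student's distribution with $a<2\alpha$ degrees of freedom. We claim that $Q(K)\asymp K^{-a}$.

Any $K$ balls of radius one leave at least half of $[0,4K]$ uncovered, which gives the lower bound. For the upper bound, choose $s>0$ with $2\alpha(1-s)>a$. For each $j$ with $1\le2^j\le K$, place $\lceil K(2^j/K)^s\rceil$ equally spaced points in $[-2^j,2^j]$. This uses $O(K)$ points, and its error is at most a constant times

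$$K^{-a}+\sum_j2^{-ja}(2^j/K)^{2\alpha(1-s)}=O(K^{-a}).$$

Consequently,

$$R_n\asymp n^{-1/\operatorname{med}\{2+1/\alpha,\ 1+1/(2a),\ 2+p+1/\alpha\}}.$$

All three regimes therefore occur for a scalar predictor with a smooth, positive density.

## 7. Concluding Remarks

On spheres of dimension greater than $p$, the benefit of declaring predictors global depends on how well the entire law of the local predictor can be quantized. Corollary 1 measures that benefit up to constants, and it ranges from complete removal of the dependence on $p$ to no gain in rate.

Several questions remain. We have not found the exact rate when $p\ge D$, and we do not treat the second-order smoothness used for local linear fitting. The upper bound $\rho_n+\epsilon_n$ uses knowledge of $\nu$. The lower bound remains valid without that knowledge, but may then cease to be sharp. Finally, the least favorable response densities in Theorem 2 are smooth but not uniformly bounded, because they concentrate mass near the antipode of the target. A uniform density bound could change the rate.

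## Supplementary Material

Below, $c$ and $C$ are positive constants that do not depend on $n$, on $F$, or on the parameters $t$ and $\eta$ introduced later. We take $n$ large.

### S1. Upper bounds

Put $y_0=m_\oplus(\mathbf x_0,z_0)$. For a random function $H$ on $\mathcal Y$, define

$$\|H\|_*=\sup_{r>0}\frac1r\Big\{E\sup_{y\in B(y_0,r)}|H(y)-H(y_0)|^2\Big\}^{1/2}.$$

**Lemma 1.** *Let $\mathcal Y$ be compact and doubling.*

*(a) If $H_1,\dots,H_N$ are independent copies of a random function with Lipschitz constant $\Lambda$, then*

$$\Big\|N^{-1}\sum_i(H_i-EH_i)\Big\|_*\le C(E\Lambda^2/N)^{1/2}.$$

*(b) Suppose that $H$ is deterministic, that $H(y)-H(y_0)\ge c\,d^2(y,y_0)-Ca^2$, and that $\|\hat H-H\|_*\le Ca$. Then any measurable minimizer $\hat y$ of $\hat H$ satisfies $Ed(\hat y,y_0)\le C'a$.*

*Proof.* (a) The increments over $B(y_0,r)$ have envelope $r\Lambda$. By doubling, their $L^2$ covering numbers at relative radius $u$ are at most $(C/u)^C$, under every probability measure. Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $L^2$ norm of the supremum of the empirical process by a constant times the uniform entropy integral times the $L^2$ norm of the envelope. This gives (a).

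(b) Let $u$ exceed a large multiple of $a$. If $u<d(\hat y,y_0)\le2u$, then $\hat H-H$ has an increment of size at least $cu^2/2$ on $B(y_0,2u)$. This has probability at most $Ca^2/u^2$. Sum over dyadic shells and integrate the resulting tail bound. ∎

**Proof of Theorem 1.** Since $\min(\rho_n+\epsilon_n,\tau_n)\le2\operatorname{med}(\rho_n,\epsilon_n,\tau_n)$, it suffices to construct the two estimators described in Section 4. By Assumption 1, $w_2^{-1}$ is uniformly bounded. The infima defining $\rho_n$ and $\tau_n$ are attained, because $\varphi$ is right continuous.

*The local estimator.* Let

$$W=\{(\mathbf x,z):|\mathbf x-\mathbf x_0|_\infty\le\tau_n,\ \delta(z,z_0)\le\tau_n^{1/\alpha}\},$$

so that $nP(W)\ge1/(L\tau_n^2)$. Minimize

$$\hat H(y)=\{nP(W)\}^{-1}\sum_i1_W(\mathbf X_i,Z_i)\,d^2(Y_i,y).$$

The normalizing factor does not affect the minimizer. With $H=E\hat H$, Lemma 1(a) gives $\|\hat H-H\|_*\le C\tau_n$.

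For $(\mathbf x,z)\in W$, the function $S(\cdot;\mathbf x,z)-S(\cdot;\mathbf x_0,z_0)$ is $C\tau_n$-Lipschitz by Assumption 2. Adding the growth inequalities for these two objectives gives $d\{m_\oplus(\mathbf x,z),y_0\}\le C\tau_n$. The bounds on $M$ in Assumption 3 now yield

$$H(y)-H(y_0)\ge d^2(y,y_0)/(2L)-C\tau_n^2.$$

By Lemma 1(b), the risk is $O(\tau_n)$.

*The quantized estimator.* Choose $K$ centers whose quantization error $q$ satisfies $q+\sqrt K/n\le2\epsilon_n$. Let $A_j$ be their Voronoi cells, omitting null cells, and let $\Pi$ denote averaging over these cells under $\nu$. With $N=\lfloor n/2\rfloor$, put

$$\hat\mu(z)=\frac1{N\nu(A_j)}\sum_{i\le N}\mathbf X_i1(Z_i\in A_j)\quad\text{for }z\in A_j,$$

$$\hat w_3(y)=\frac1N\sum_{i=N+1}^{2N}\{\mathbf X_i-\hat\mu(Z_i)\}d^2(Y_i,y).$$

Given the first $N$ observations, the mean of $\hat w_3(y)$ is

$$E\{\mathbf Xd^2(Y,y)\}-\frac1N\sum_{i\le N}\mathbf X_i\,(\Pi w_0)(y;Z_i).$$

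We have $E\int|\hat\mu|^2d\nu\le C(1+K/N)$. Apply Lemma 1(a) first conditionally to the second half of the sample, and then to the last display. This gives

$$\|\hat w_3-E\hat w_3\|_*\le C(n^{-1/2}+\sqrt K/n).$$

The bias is

$$E\hat w_3(y)-w_3(y)=\int(\mu-\Pi\mu)\{w_0(y;\cdot)-\Pi w_0(y;\cdot)\}\,d\nu.$$

Cell averages approximate a function in $L^2(\nu)$ at least as well as its values at the centers. By Assumption 2 and the Cauchy–Schwarz inequality, the bias is therefore $Cq$-Lipschitz in $y$. Hence $\|\hat w_3-w_3\|_*\le C(n^{-1/2}+\epsilon_n)$. Replacing $d^2(Y_i,y)$ by $\mathbf X_i^T$ gives an estimator $\hat w_2$ whose root mean squared error has the same bound.

Next let $h=\rho_n^{1/\alpha}$ and

$$\hat w_0(y)=\{n\varphi(h)\}^{-1}\sum_i1\{\delta(Z_i,z_0)\le h\}\,d^2(Y_i,y).$$

Define $\hat\mu_0$ in the same way from the $\mathbf X_i$. Assumption 2 and Lemma 1(a) give $\|\hat w_0-w_0(\cdot;z_0)\|_*\le C\rho_n$. Likewise, $E|\hat\mu_0-\mu(z_0)|^2\le C\rho_n^2$.

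The vector $\gamma=w_2^{-1}\{\mathbf x_0-\mu(z_0)\}$ lies in a fixed ball. Let $\hat\gamma$ minimize $|\hat w_2\gamma'-(\mathbf x_0-\hat\mu_0)|$ over $\gamma'$ in that ball. Comparison with $\gamma'=\gamma$ gives

$$|\hat\gamma-\gamma|\le C\{\|\hat w_2-w_2\|+|\hat\mu_0-\mu(z_0)|\}. \tag{S1}$$

Finally, minimize $\hat S=\hat w_0+\hat\gamma^T\hat w_3$. At $(\mathbf x_0,z_0)$,

$$\hat S-S=(\hat w_0-w_0)+\hat\gamma^T(\hat w_3-w_3)+(\hat\gamma-\gamma)^Tw_3.$$

Since $\hat\gamma$ is bounded and $w_3$ is Lipschitz, $\|\hat S-S\|_*\le C(\rho_n+\epsilon_n)$. Lemma 1(b) completes the proof. ∎

**Proof of Proposition 1.** Here $m_\oplus=E(Y\mid\mathbf X,Z)$. Expanding the squared norm shows that, up to a term free of $y$, $S(y;\mathbf x,z)=\|y-\Lambda(\mathbf x,z)\|^2$, where

$$\Lambda(\mathbf x,z)=E(Y\mid Z=z)+\{\mathbf x-\mu(z)\}^Tw_2^{-1}E[\{\mathbf X-\mu(Z)\}Y].$$

Thus $\Lambda$ is the $L^2$ projection of $m_\oplus$ onto the partially linear functions. The model says that $m_\oplus$ is the nearest point of $\mathcal Y$ to $\Lambda$. For any fixed $y\in\mathcal Y$, these two facts give

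$$0=E\langle\Lambda-m_\oplus,\Lambda-y\rangle=E\|\Lambda-m_\oplus\|^2+E\langle\Lambda-m_\oplus,m_\oplus-y\rangle\ge E\|\Lambda-m_\oplus\|^2.$$

So $m_\oplus=\Lambda$ almost surely.

Let $\mathbf u=(1,\mathbf X^T)^T$ and $\mathbf u_0=(1,\mathbf x_0^T)^T$. Let $\Gamma$ and $J$ be the means of $\mathbf u\mathbf u^T$ and $\mathbf uY$ given $\delta(Z,z_0)\le\rho_n^{1/\alpha}$. On this event, $\Lambda(\mathbf X,Z)=\Lambda(\mathbf X,z_0)+O(\rho_n)$. Since $\Lambda(\cdot,z_0)$ is affine and $\Gamma^{-1}$ is bounded,

$$\mathbf u_0^T\Gamma^{-1}J=\Lambda(\mathbf x_0,z_0)+O(\rho_n).$$

Local averages, normalized as in $\hat w_0$, estimate $\Gamma$ and $J$ with root mean squared error $O(\rho_n)$. Estimate $\Gamma^{-1}\mathbf u_0$ as in (S1), multiply by the estimate of $J$, and project onto $\mathcal Y$. The projection is nonexpansive, which proves the claim. ∎

### S2. Two lemmas for the lower bound

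The first lemma converts quantization error into many small perturbations. Its proof uses a variant of the facility-location radius of Mettu and Plaxton (2003); see also Bădoiu et al. (2005). The norm $\|\cdot\|$ is that of $L^2(\nu)$.

**Lemma 2.** *Let $\mathcal Z$ be doubling, let $\epsilon_n\ge n^{-1/2}$, and let $0<t\le\epsilon_n$. For large $n$, there are finitely many functions $f_j$, vanishing at $z_0$ and nonzero on disjoint sets, such that*

$$\sum_j\|f_j\|^2=t,\qquad n^2\sum_j\|f_j\|^4\le C(t/\epsilon_n)^2.$$

*Moreover, every $f=\sum_j\pm f_j$ satisfies $|f(z)-f(z')|\le C(t/\epsilon_n)^{1/2}\delta_\alpha(z,z')$.*

*Proof.* Put $\theta=1/(n^2\epsilon_n)\le\epsilon_n/n$. Since $\theta K+\epsilon_n/4\ge\sqrt K/n$,

$$Q(K)+\theta K\ge3\epsilon_n/4\quad\text{for all }K\ge1. \tag{S2}$$

Call a countable family of balls $B(u_j,r_j)$ a *packing* if $r_j\le2$ and the balls $B(u_j,2r_j)$ are disjoint. Its *value* is

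$$\sum_j\min[\theta,\ r_j^{2\alpha}\nu\{B(u_j,r_j)\}].$$

Let $V$ be the supremum of these values. We show that $V\ge c\epsilon_n$. Define

$$r(u)=\sup\{r\in(0,1]:r^{2\alpha}\nu\{B(u,r)\}\le\theta\}.$$

This function is at least $\theta^{1/(2\alpha)}$. It is 1-Lipschitz, because $B(u',r-\delta(u,u'))\subset B(u,r)$.

Divide the points with $r(u)<1$ into dyadic classes according to $r(u)$. Starting with the smallest radii, select in each class a maximal family of balls $B(u,4r(u))$ disjoint from each other and from those already selected. Every $u$ with $r(u)<1$ is then within $12r(u)$ of a selected center. The selected balls, with their radii halved, form a packing in which each ball contributes $\theta$. Their number $K$ is thus at most $V/\theta$, and

$$Q(K+1)\le144\,E\,r(Z)^{2\alpha}.$$

Next, the $5r$ covering lemma gives points $u_j$ such that the balls $B(u_j,r(u_j)/20)$ are disjoint and the balls $B_j=B(u_j,r(u_j)/4)$ cover $\mathcal Z$. Hence

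$$E\,r(Z)^{2\alpha}\le64\sum_j\{r(u_j)/4\}^{2\alpha}\nu(B_j),$$

and each summand is at most $\theta$. If the doubles of $B_i$ and $B_j$ meet, then $r(u_i)/r(u_j)\in[1/3,3]$. For fixed $j$, the centers of all such $B_i$ lie in $B(u_j,2r(u_j))$ and are $r(u_j)/60$-separated. Their number is bounded by doubling. Greedy coloring therefore splits $\{B_j\}$ into boundedly many packings, so $E\,r(Z)^{2\alpha}\le CV$.

Now (S2) gives $3\epsilon_n/4\le CV+\theta$, and hence $V\ge c\epsilon_n$.

Choose a finite packing of value at least $c\epsilon_n/2$. Delete the ball, if any, whose double contains $z_0$. This loses at most $\theta$, so the remaining value $V'$ is at least $c'\epsilon_n$. Multiply each function

$$\min[r_j,\{2r_j-\delta(\cdot,u_j)\}_+]^\alpha$$

by a factor in $[0,1]$ so that its squared norm equals the contribution of its ball. Every signed sum of the resulting functions is 4-Lipschitz for $\delta_\alpha$. Multiplying them all by $(t/V')^{1/2}$ gives the $f_j$, since $n^2\sum_j\|f_j\|^4\le n^2(t/V')^2\theta V'$. ∎

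The second lemma allows us to prescribe Fréchet functions on the sphere. Let $\sigma$ be the uniform probability measure on $\mathbb S^D$, and put

$$Th(y)=\int d^2(y,\omega)h(\omega)\,d\sigma(\omega).$$

We use the following standard facts on a closed $D$-dimensional manifold (Taylor, 2011, Chapter 7).

- A kernel that is smooth off the diagonal, and near it equals a nonzero multiple of the distance plus a smooth function, defines an elliptic pseudodifferential operator of order $-D-1$. Its principal symbol is a nonzero multiple of $|\xi|^{-D-1}$.
- An injective, self-adjoint elliptic operator of order $-s$ has a pseudodifferential inverse of order $s$.
- An operator of order $s>0$ has a kernel that is smooth off the diagonal and bounded there by $Cd^{-D-s}$.

**Lemma 3.** *Let $D\ge2$.*

*(a) The operator $T$ is a bijection of $C^\infty(\mathbb S^D)$ with continuous inverse. Write*

$$\Phi^\sharp=T^{-1}\Phi-\int T^{-1}\Phi\,d\sigma.$$

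*If $1+\Phi^\sharp\ge0$, then it is a probability density whose Fréchet function is $\Phi$ plus a constant.*

*(b) Fix $y_0\in\mathbb S^D$ and $r_0\in(0,1)$. For $0<t<r_0$, let*

$$b(\omega)=t^{D+1}(t^2+|\omega+y_0|^2)^{-D-1/2},$$

*so that $\int b\,d\sigma\le C$. There are smooth functions $\Psi_0$ and $\Psi_1$, supported in $B(y_0,r_0)$ and $B(y_0,t)$ respectively, such that $|\nabla\Psi_1(y_0)|=1$ and*

$$|\Psi_0^\sharp-b|\le C,\qquad|\Psi_1^\sharp|\le C(1+b), \tag{S3}$$

$$|\Psi_i|+|\nabla\Psi_i|\le C,\qquad|\nabla^2\Psi_i(y)|\le\frac C{t+d(y,y_0)}. \tag{S4}$$

*Proof.* (a) Let $Jh(\omega)=h(-\omega)$. The self-adjoint operator $A=TJ$ has kernel $(\pi-d)^2$. This is smooth off the diagonal, and near the diagonal it equals $-2\pi d$ plus a smooth function. Moreover,

$$\{\pi-d(y,\omega)\}^2=(\pi/2+\arcsin\langle y,\omega\rangle)^2=\sum_{j\ge0}a_j\langle y,\omega\rangle^j,$$

where all $a_j>0$ and $\sum_ja_j=\pi^2$. Thus

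$$\int hAh\,d\sigma=\sum_ja_j\Big|\int y^{\otimes j}h(y)\,d\sigma(y)\Big|^2,$$

which is positive for $h\neq0$ because polynomials are dense. Hence $A$ is injective, and $A^{-1}$ has order $D+1$. Part (a) follows, since $T^{-1}=JA^{-1}$ and $T1$ is constant.

(b) In normal coordinates at $y_0$, set $\Psi_1(w)=t\psi(w/t)$. Here $\psi$ is a fixed smooth function supported in the unit ball, with $|\nabla\psi(0)|=1$. Then (S4) holds for $\Psi_1$. The Fourier representation of $A^{-1}$ gives

$$|A^{-1}\Psi_1|\le C\int(1+|\xi|)^{D+1}t^{D+1}|\hat\psi(t\xi)|\,d\xi+C\le Ct^{-D}.$$

At distance $r\ge2t$ from $y_0$, the kernel bound gives $|A^{-1}\Psi_1|\le Ct^{D+1}r^{-2D-1}$. So $|T^{-1}\Psi_1|\le Cb$, proving (S3) for $\Psi_1$.

Let $\Psi_0=\chi\,Tb$, where $\chi$ is a fixed cutoff supported in $B(y_0,r_0)$ and equal to one near $y_0$. Uniformly in $t$, the function $Jb$ is bounded in $L^1$, and in $C^\infty$ away from $y_0$. Therefore $(1-\chi)Tb=(1-\chi)AJb$ is bounded in $C^\infty$. Applying $T^{-1}$ proves (S3) for $\Psi_0$.

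The functions $Tb$ and $\nabla Tb$ are uniformly bounded. The Hessian of $d^2(\cdot,\omega)$ is at most $C/d(\cdot,-\omega)$ in norm, and it has no singular part because $D\ge2$. Hence

$$|\nabla^2Tb(y)|\le C\int\frac{b(\omega)}{d(y,-\omega)}\,d\sigma(\omega).$$

Put $r=t+d(y,y_0)$. The region $d(y,-\omega)\ge r/2$ contributes at most $C/r$. On its complement, $t+d(-\omega,y_0)\ge r/2$, so $b\le Cr^{-D}$ and the contribution is again at most $C/r$. This proves (S4) for $\Psi_0$. ∎

### S3. Proof of Theorem 2

We use Le Cam's method. Suppose that $F_0^n$ is within total variation distance $1/2$ of a mixture of laws $F^n$, and that each of their targets is at least $2r$ from the target of $F_0$. Then every estimator has error at least $r$ with probability at least $1/4$ under one of these laws.

**Step 1. Notation.** Let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{D+1}$, and put $y_0=e_0$. Define

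$$v(\mathbf x,z)=e_0+\sum_{j=1}^p(x_j-x_{0j})e_j+\delta_\alpha(z,z_0)e_D,\qquad u=\frac v{|v|},\qquad\Delta=d(u,y_0).$$

We have $\Delta<\pi/2$. Because $D>p$,

$$\Delta\asymp|\mathbf x-\mathbf x_0|+\delta_\alpha(z,z_0). \tag{S5}$$

Fix $\kappa>0$ such that $\kappa|\langle w,\cdot\rangle^\sharp|\le1/4$ whenever $|w|\le2\sqrt{p+1}$. This range includes all values of $v$.

Choose a law $G$ on $\mathcal X$ with independent coordinates, all but the first uniform, and with density $g$ bounded above and away from zero. Let $\xi(\mathbf x)$ be $x_1$ standardized under $G$. We require that $\xi(\mathbf x_0)\ne0$ and that $\xi$ take the value $-1/\xi(\mathbf x_0)$ at some $x_1=a_1\in(-1,1)$. This holds if the first marginal is sufficiently concentrated near whichever of $\pm1/2$ is farther from $x_{01}$. Note that $a_1\ne x_{01}$. Put

$$\zeta(\mathbf x)=1-\xi(\mathbf x)/\xi(\mathbf x_0).$$

Choose disjoint closed intervals $I_1,I_2\subset(-1,1)$ of positive length, with $I_1$ centered at $a_1$ and not containing $x_{01}$. Let $U_i=\{\mathbf x:x_1\in I_i\}$. Let $K_i$ be the compact set of values of $u$ obtained when $\mathbf x\in U_i$ and the last coordinate of $v$ ranges over $[0,1]$.

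Since $\langle u,e_1\rangle/\langle u,e_0\rangle=x_1-x_{01}$, there is $r_0\in(0,1)$ such that $K_1$ is at distance at least $6r_0$ from $K_2\cup\{y_0\}$. Choose smooth functions $\chi_1,\chi_2$ with sum one, such that $\chi_i$ vanishes within $2r_0$ of $K_i$.

The *affine moments* of a function $h$ on $\mathcal X$ are $\int h\,dG$ and $\int\mathbf xh\,dG$. Let $\mathcal E_ih$ be the unique function of the form $1_{U_i}\cdot(\text{affine})/g$ with the same affine moments as $h$. The map $\mathcal E_i$ is linear, and $\|\mathcal E_ih\|_\infty\le C\int|h|\,dG$. Our choice of $a_1$ gives

$$\mathcal E_1\zeta=\frac{1_{U_1}}{\operatorname{vol}(U_1)\,g}\ge c1_{U_1}. \tag{S6}$$

Indeed, both $\zeta\,dG$ and the uniform law on $U_1$ have mass one, give $\xi$ the integral $-1/\xi(\mathbf x_0)$, and give the other coordinates integral zero.

For $h:\mathcal X\to\mathbb R^{D+1}$, put

$$\mathcal Ih(\mathbf x,y)=\sum_{i=1}^2\chi_i(y)\langle\mathcal E_ih(\mathbf x),y\rangle.$$

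This has the same affine moments as $\langle h(\mathbf x),y\rangle$, but it vanishes whenever $d\{y,u(\mathbf x,z)\}\le2r_0$. All these operators act separately for each $z$.

**Step 2. The intended objectives.** Let $\eta>0$ be small, and let $0<t<\min(\eta,r_0)$. Take $\Psi_0,\Psi_1$ from Lemma 3. Consider functions $f$ on $\mathcal Z$ satisfying

$$f(z_0)=0,\qquad|f(z)-f(z')|\le\eta\,\delta_\alpha(z,z'),\qquad\|f\|^2\le t. \tag{S7}$$

Given $Z=z$, let $\mathbf X$ have density $q_f=1+f(z)\xi(\mathbf x)$ with respect to $G$. Then $E(\xi\mid Z)=f(Z)$ and $V_f=E\operatorname{var}(\xi\mid Z)\in[1/2,2]$. Define

$$\Sigma_f(y;\mathbf x,z)=-\langle v,y\rangle+\eta\,\zeta(\mathbf x)\Psi_0(y)+\eta\Big[f(z)-\frac{\|f\|^2}{V_f}\{\xi(\mathbf x)-f(z)\}\Big]\Psi_1(y). \tag{S8}$$

By (S5) and (S7), the coefficients of $\Psi_0$ and $\Psi_1$ are at most $C\eta(\Delta+t)$ in absolute value. By (S4),

$$\Sigma_f(y)-\Sigma_f(u)\ge c\,d^2(y,u)-C\eta(\Delta+t)\,d(y,u). \tag{S9}$$

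The ball $B_*=B(u,(\Delta+t)/2)$ has radius less than one, so it is geodesically convex. On it, $t+d(y,y_0)\ge(\Delta+t)/2$. The last two terms of (S8) therefore have Hessian $O(\eta)$ on $B_*$. The first term has Hessian $|v|\cos d(y,u)$ times the identity. For small $\eta$, the eigenvalues of the Hessian of $\Sigma_f$ on $B_*$ thus lie between two positive constants.

Together with (S9), this shows that $\Sigma_f$ has a unique minimizer $s_f(\mathbf x,z)$, interior to $B_*$, and that

$$d(s_f,u)\le C\eta(\Delta+t),\qquad\Sigma_f(y)-\Sigma_f(s_f)\ge c\,d^2(y,s_f)\quad\text{for all }y. \tag{S10}$$

For $y\notin B_*$, the second inequality follows from (S9) and $d(y,s_f)\le2d(y,u)$. Uniqueness also makes $s_f$ continuous.

Write $s_0$ for the minimizer when $f=0$. If $\Delta>3t$, then $B_*$ misses the support of $\Psi_1$, so $\Sigma_f=\Sigma_0$ on $B_*$. Consequently,

$$d(s_f,s_0)\le4t\,1(\Delta\le3t). \tag{S11}$$

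At $(\mathbf x_0,z_0)$ we have $s_0=y_0$ and $|\nabla\Sigma_f(y_0)|=\eta|\xi(\mathbf x_0)|\|f\|^2/V_f$. The upper bound on the Hessian gives

$$d\{s_f(\mathbf x_0,z_0),y_0\}\ge c\eta\|f\|^2. \tag{S12}$$

**Step 3. Distributions that satisfy the model exactly.** Put $c_f=v-|v|s_f$, so that $|c_f|\le C\eta$. Define

$$\Phi_f(y;\mathbf x,z)=-|v|\langle s_f,y\rangle+\frac1{q_f}\Big\{\eta\,\mathcal E_1(q_f\zeta)\Psi_0(y)+\eta f\,\mathcal E_1(1)\Psi_1(y)-\mathcal I(q_fc_f)(\mathbf x,y)\Big\}. \tag{S13}$$

Let $F_f$ have density $\pi_f=q_f(1+\kappa\Phi_f^\sharp)$ with respect to $G\otimes\nu\otimes\sigma$. We check that $F_f\in\mathcal F(\nu,L_0)$ when $\eta$ is small.

*Positivity.* By (S3) and $|f|\le\eta$, applying $\sharp$ to the braces in (S13) gives

$$\eta\{\mathcal E_1\zeta+O(\eta)1_{U_1}\}b+O(\eta).$$

By (S6) and the choice of $\kappa$,

$$c(1+\eta1_{U_1}b)\le\pi_f\le C(1+\eta1_{U_1}b). \tag{S14}$$

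Since $\int\pi_f\,d\sigma=q_f$, this is a probability density with $Z\sim\nu$, and Assumption 1 holds.

*The conditional Fréchet function.* By Lemma 3(a), $M=\kappa\Phi_f$ up to a term free of $y$. The braces in (S13) are uniformly $O(\eta)$. They vanish within $2r_0$ of $u$, because the terms involving $\Psi_0$ and $\Psi_1$ are present only for $\mathbf x\in U_1$. Also $d(s_f,u)\le r_0$. Thus

$$\Phi_f(y)-\Phi_f(s_f)=|v|\{1-\cos d(y,s_f)\}+O(\eta)\,1\{d(y,s_f)\ge r_0\}.$$

For small $\eta$, this is bounded above and below by positive multiples of $d^2(y,s_f)$.

*The partially-global objective.* Since $-|v|s_f=-v+c_f$, the function $q_f\Phi_f$ has the same affine moments as

$$q_f\{-\langle v,y\rangle+\eta\zeta\Psi_0(y)\}+\eta f\Psi_1(y). \tag{S15}$$

For a fixed law of the predictors, the map $M\mapsto S$ in (2.1) is linear and depends only on the affine moments of $q_fM$. It fixes every function of the form $A(y,z)+\mathbf x^TA'(y)$, and the braces in (S15) have this form.

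It remains to transform the last term of (S15). In the coordinates $(\xi,x_2,\dots,x_p)$, the matrix $w_2$ is diagonal with first entry $V_f$. That term contributes $\eta f\Psi_1$ to $w_0$. To the first coordinate of $w_3$ it contributes

$$\eta\Psi_1\iint(\xi-f)f\,dG\,d\nu=-\eta\|f\|^2\Psi_1,$$

and it contributes nothing to the other coordinates. Hence $S=\kappa\Sigma_f$ up to a term free of $y$. By (S10), Assumption 3 holds with $m_\oplus=s_f$.

*Smoothness.* By (S15), the density of $Y$ given $Z=z$ is

$$1+\kappa\Big\{-\Big\langle\int q_fv\,dG,\ \cdot\Big\rangle+\eta\Big(\int q_f\zeta\,dG\Big)\Psi_0+\eta f(z)\Psi_1\Big\}^\sharp.$$

Its coefficients are $C$-Lipschitz for $\delta_\alpha$, and the $\Psi_i^\sharp$ are bounded in $L^1(\sigma)$. The function $\mu$ is also $C$-Lipschitz for $\delta_\alpha$. This proves Assumption 2.

We now fix $\eta$. All constants used so far in this section depend only on $p$, $D$ and $\mathbf x_0$.

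**Step 4. The distributions are hard to distinguish.** Suppose that $\epsilon_n>\rho_n$. Then $\epsilon_n\ge n^{-1/2}$, and the median equals $\min(\epsilon_n,\tau_n)$. Set

$$t=c_*\min(\epsilon_n,\tau_n)$$

with $c_*$ small. Take $f=\sum_j\lambda_jf_j$, with the $f_j$ from Lemma 2 and independent uniform signs $\lambda_j$. Each such $f$ satisfies (S7), with $\|f\|^2=t$.

Define $\tilde\pi_f$ as $\pi_f$, but with $s_f$ and $c_f$ replaced by $s_0$ and $c_0$. It is again a probability density satisfying (S14), and

$$\pi_f-\tilde\pi_f=\kappa\big[\langle q_f(c_f-c_0),\cdot\rangle-\mathcal I\{q_f(c_f-c_0)\}\big]^\sharp.$$

Both densities are bounded below. By (S5) and (S11), their squared Hellinger distance is at most

$$C\iint|c_f-c_0|^2\,dG\,d\nu\le Ct^{2+p}\varphi\{(C_1t)^{1/\alpha}\}.$$

Take $c_*$ so small that $C_1t\le\tau_n/2$. By the definition of $\tau_n$, the last bound is at most $Cc_*^{2+p}/n$. The $n$-fold products of $\pi_f$ and $\tilde\pi_f$ are therefore within total variation distance $Cc_*$.

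The density $\tilde\pi_f$ is affine in $f(z)$. Specifically, $\tilde\pi_f=\pi_0+f(z)H(\mathbf x,z,y)$, where $H$ does not depend on $f$ and $\iint H\,dG\,d\sigma=0$ for every $z$. By (S3) and (S14), $|H|\le C\pi_0$. Put

$$\beta_j=\iiint f_j^2\,\frac{H^2}{\pi_0}\,dG\,d\nu\,d\sigma\le C\|f_j\|^2.$$

We apply the usual second-moment calculation for sign mixtures (Ingster and Suslina, 2003). With $\lambda'$ an independent copy of $\lambda$,

$$1+\chi^2\big(E_\lambda\tilde\pi_f^{\otimes n},\pi_0^{\otimes n}\big)=E\Big(1+\sum_j\lambda_j\lambda_j'\beta_j\Big)^n\le\exp\Big(\frac{n^2}2\sum_j\beta_j^2\Big)\le e^{Cc_*^2}.$$

For small $c_*$, the mixture $E_\lambda F_f^n$ is thus within total variation distance $1/2$ of $F_0^n$. By (S12), their targets are separated by at least $c\eta t$. This proves the theorem when $\epsilon_n>\rho_n$.

**Step 5. The remaining case.** If $\epsilon_n\le\rho_n$, the median equals $\rho_n$. Let $r=c_*\rho_n$ with $c_*\le1/2$, and let $\mathbf X\sim G$ be independent of $(Z,Y)$. For $j=0,1$, give $Y$ the conditional density

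$$1-\kappa\big\langle e_0+j\{r-\delta_\alpha(z,z_0)\}_+e_1,\ \cdot\big\rangle^\sharp.$$

Here $M=S$, and both laws belong to $\mathcal F(\nu,L_0)$ after enlarging $L_0$ if necessary. Their targets are $\arctan r$ apart. Their squared Hellinger distance is at most $Cr^2\varphi(r^{1/\alpha})\le Cc_*^2/n$. Le Cam's method with small $c_*$ completes the proof. ∎

### S4. Proof of Theorem 3

Use the notation of Step 1 above. Let $\mathbf X\sim G$ be independent of $Z$. Put $\iota(z)=1$ on the segment and $\iota(z)=-1$ on the cube. For a small fixed $\eta$, give $Y$ the conditional density $1+\kappa\Phi^\sharp$, where

$$\Phi(y;\mathbf x,z)=-\langle v(\mathbf x,z_0),y\rangle-\eta\,\iota(z)\,\mathcal I(\xi e_D)(\mathbf x,y).$$

This density is bounded above and away from zero. The last term is $O(\eta)$ and vanishes within $2r_0$ of $u(\mathbf x,z_0)$. As in Step 3, $M$ has two-sided quadratic growth about that point.

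The affine moments of $\Phi$ are those of

$$-\langle v(\mathbf x,z_0)+\eta\,\iota(z)\xi(\mathbf x)e_D,\ y\rangle. \tag{S16}$$

Since $\int\xi\,dG=0$, the law of $Y$ given $Z=z$ does not depend on $z$. Since also $\int\iota\,d\nu=0$, we have $S=-\kappa\langle v(\mathbf x,z_0),y\rangle$ up to a term free of $y$. Therefore $F\in\mathcal F(\nu,L_0)$, again enlarging $L_0$ if necessary, and $m_\oplus(\mathbf x_0,z_0)=e_0$.

An observation in the cube has another observation within distance $h$ with probability $O(nh^4)=o(1)$. If it has none, its residuals in (5.1) are zero. All residuals are bounded, so the cube contributes $o_p(n)$ to both sums in (5.1).

On the segment, $nh\to\infty$ and the conditional means of $\mathbf X$ and $V^y$ given $Z$ are constant. The local averages therefore converge to those means in mean square. It follows that, in probability,

$$\frac1n\sum_i\tilde{\mathbf X}_i\tilde{\mathbf X}_i^T\to\frac12\operatorname{cov}(\mathbf X),\qquad\frac1n\sum_i\tilde{\mathbf X}_i\tilde V_i^y\to\frac12\operatorname{cov}\{\mathbf X,V^y\mid\iota(Z)=1\}.$$

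The convergence is uniform in $y$, because the functions involved are uniformly Lipschitz. By (S16), the objective (5.1) converges uniformly in probability to

$$-\kappa\langle e_0+\eta\,\xi(\mathbf x_0)e_D,\ y\rangle+\text{constant}.$$

The unique minimizer of this limit is not $e_0$, which proves the theorem. ∎

We finish by checking the further conditions mentioned in Section 5. The sphere is doubling, so its local entropy integral is bounded. The smoothed population objective of Tucker and Wu equals $S$ for every $h$, because $\mu$ and $w_0$ do not depend on $z$. It therefore has a unique, well-separated minimizer with quadratic growth.

The empirical minimizer is almost surely unique on the event that (5.1) is defined, and this event has probability tending to one. For positive weights, compare Arnaudon and Miclo (2014). Write (5.1) as $\sum_ia_id^2(Y_i,y)$, where the weights depend only on the predictors and sum to one. Choose $i$ with $a_i>0$, and fix all variables except $Y_i$. The minimum value $\phi(Y_i)$ is Lipschitz, and hence differentiable almost everywhere.

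Each minimizer $y$ yields a function $a_id^2(\cdot,y)+\text{constant}$ that touches $\phi$ from above at $Y_i$. At a point of differentiability, this excludes $y=-Y_i$, where that function has a conical maximum. It then forces $-2a_i\exp_{Y_i}^{-1}y=\nabla\phi(Y_i)$, which determines $y$.
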